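# WHEN EVERY ORDERING IS SAFE: THREE PHASES AND A DECIDABILITY BOUNDARY FOR MULTI-TOKEN DRAFTING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Raising a draft head's match probabilities can increase the number of verifier calls in speculative decoding. An exact test detects this on a given response, but a head must serve responses that have not yet been generated. We ask what can be guaranteed when only the range of its match probabilities is known. First, every range falls into one of three phases: improvements add no calls, add boundedly many, or can add a number linear in the response length. One scalar recursion identifies the phase. Second, for a common interval at all draft depths, both phase boundaries are explicit polynomials. Such an interval is safe at every proposal cap exactly when the uncapped expected accepted lengths of its endpoints differ by at most one. Third, the onset of linear harm is also a boundary for certification. Strictly below it, safety depends only on a bounded final segment of the response. Strictly above it, with at least seven proposals, safety on all responses of a finite-state target is undecidable.

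## 1 INTRODUCTION

In speculative decoding, one target call checks a block of drafted tokens and commits the matching prefix (Leviathan et al., 2023; Chen et al., 2023). Anonymous (2026) showed that raising match probabilities can increase the expected number of calls, because later calls then start at different positions. That work calls a baseline *safe* if no such increase is possible. It proves safety when every expected accepted length is at most one, or when prefix survivals are nested across restarts. It also gives an exact test for a fully observed response.

The test depends on the order in which easy and hard positions occur, and this order is unknown when a head is chosen. We therefore ask: **how much may draft quality vary before some ordering makes a better draft harmful, and can a head still be certified beyond that point?**

With four proposals, the answer looks as follows. If all match probabilities lie in $[0.80,0.86]$, every response is safe, although a full block accepts more than two drafts on average. In $[0.80,0.87]$, harm is possible but is bounded independently of length. In $[0.80,0.88]$, a long random ordering almost always admits harm proportional to its length. Our contributions are:

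- We classify all depth-dependent probability ranges into phases of zero, bounded and linear risk, using a single extremal ordering (Theorem 1).
- We solve this ordering for a common interval and obtain both boundaries in closed form (Theorem 2). The earlier threshold of one is the case of a zero floor. We also find the sharp asymptotic slowdown when only a ceiling is known (Proposition 1).
- We prove that certifying a finite-state family of responses changes from decidable to undecidable at the second boundary (Theorem 3).

High acceptance is therefore compatible with a guarantee on unseen responses. The quantity that must be controlled is the spread of acceptance across positions.

## 2 Problem: Rows, Envelopes and Risk

We keep the verification model of Anonymous (2026), with full-prefix commitment and unit call cost, and leave the response unspecified.

**Rows and work.** A *field* $p$ assigns a row $(p_{a,1},\dots,p_{a,K})$ to each anchor $a=0,\dots,M-1$. Here $K$ is the proposal cap, and $p_{a,j}$ is the probability that draft $j$ matches given that the earlier drafts match. Write $A_{a,k}=\prod_{j\le k}p_{a,j}$ and $A_{a,0}=1$.

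A call at $a$ accepts $L_a\le\min\{K,M-a-1\}$ drafts, with $\Pr(L_a\ge k)=A_{a,k}$ in that range, and moves to $a+L_a+1$. Anchor $M$ is terminal. Let $V_p(a)$ be the expected number of remaining calls, and let $d_p(a)$ be the probability of visiting $a$ from zero. The *risk* is

$$R(p)=\max_{q\ge p}\{V_q(0)-V_p(0)\},$$

where $q\ge p$ is coordinatewise. The field is *safe* if $R(p)=0$.

**Two identities.** Define the *differences* $D_p(a)=V_p(a)-V_p(a+1)$ for $a<M$, and put $D_p(a)=0$ for $a\ge M$. For any two fields, Anonymous (2026, Equations 18 and 19) gives

$$D_p(a)+\sum_{k=1}^K A^p_{a,k}D_p(a+k)=1\qquad(a<M),\tag{1}$$

$$V_q(0)-V_p(0)=-\sum_{a<M}d_q(a)\sum_{k=1}^K\big(A^q_{a,k}-A^p_{a,k}\big)D_p(a+k).\tag{2}$$

In particular, nonnegative differences imply safety.

**What is known about the head.** An *envelope* consists of bounds $0\le\alpha_j<\beta_j<1$ for $j=1,\dots,K$. A field lies in it if $\alpha_j\le p_{a,j}\le\beta_j$ everywhere. The *floor row* and *ceiling row* have survivals $B_k=\prod_{j\le k}\alpha_j$ and $C_k=\prod_{j\le k}\beta_j$. We write $\beta=\max_j\beta_j$. A *band* $[\alpha,\beta]$ uses the same interval at every depth. The improved field $q$ may leave the envelope.

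## 3 Probability Ranges and Verification Work

An envelope contains infinitely many fields, but one ordering determines its phase.

**The extremal ordering.** With $x^+=\max\{x,0\}$ and $x^-=\max\{-x,0\}$, define

$$c_0=1,\qquad c_n=-\sum_{k=1}^{\min\{n,K\}}\big(c_{n-k}^+C_k-c_{n-k}^-B_k\big),\qquad \sigma_n=\sum_{i=0}^n c_i.\tag{3}$$

The ordering $p^\star$ uses the ceiling row at anchor $n$ when $c_n>0$, and the floor row otherwise. Appendix A shows that $|c_n|\le\beta^n$, so $\sigma_\infty=\lim_n\sigma_n$ exists.

*Intuition.* The sign of $c_n$ says whether a strong or a weak draft, $n$ positions ahead, does more to make skipping the current anchor costly.

**Theorem 1 (Three phases).** *Every envelope satisfies exactly one of the following.*

1. ***Zero risk.*** *All $\sigma_n$ are nonnegative. Then every field in the envelope is safe.*
2. ***Bounded risk.*** *Some $\sigma_n$ is negative and $\sigma_\infty\ge0$. Then unsafe fields exist at every sufficiently large length, but every field has $R(p)\le\beta/(1-\beta)^2$.*
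3. ***Linear risk.*** *$\sigma_\infty<0$. Draw the rows independently from any fixed law whose support is the envelope. Then there is $c>0$ such that, for all large $M$, $R(p)\ge cM$ with probability at least $1-e^{-cM}$.*

*Proof sketch.* While later differences are nonnegative, substituting a floor or ceiling row into (1) gives an inequality of known direction. The weights $c_n$ combine these inequalities so that every later difference cancels. Partial sums govern anchors near the end of a response, and their limit governs distant anchors. Appendix A gives the proof.

The first $n$ terms of (3) cost $O(nK)$ operations. Since $|\sigma_\infty-\sigma_n|\le\beta^{n+1}/(1-\beta)$, finitely many terms identify the phase whenever $\sigma_\infty\ne0$.

**Closed-form boundaries.** For a band, put $S_t=t+\dots+t^K$ and

$$\Lambda_{\rm end}=(1-\alpha)S_\beta+\alpha\beta^K,\qquad \Lambda_{\rm bulk}=S_\beta-S_\alpha+\alpha\beta^K.$$

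*Intuition.* The worst ordering places a strong row at every $(K+1)$st anchor, so that full acceptance at one strong row leads to the next.

**Theorem 2 (Exact boundaries for a band).** *The band $[\alpha,\beta]$ is in the zero-risk phase if and only if $\Lambda_{\rm end}\le1$. It is in the linear-risk phase if and only if $\Lambda_{\rm bulk}>1$. For every field $p$ in the band and every $q\ge p$,*

$$V_q(0)\le\max\{1,\Lambda_{\rm bulk}\}\,V_p(0)+\frac{2\beta}{(1-\beta)^2}.\tag{4}$$

*The band has zero risk at every cap if and only if*

$$\frac{\beta}{1-\beta}-\frac{\alpha}{1-\alpha}\le1.\tag{5}$$

*Otherwise it has linear risk at every sufficiently large cap.*

*Proof sketch.* The positive terms of (3) occur only at multiples of $K+1$, which makes their generating function rational. For (4), we lower the ceiling until $\Lambda_{\rm bulk}=1$ and compare both fields with the clipped baseline. Appendix B gives the calculation.

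**Comparison with the earlier conditions.** At $\alpha=0$, both indices equal $S_\beta$ and we recover the threshold of one. Nesting, which means $A_{a,k}\le A_{a+1,k-1}$, holds throughout a band only when $\beta^K\le\alpha^{K-1}$. For large caps, neither earlier condition covers a fixed band with $\beta>1/2$. By (5), the band $[4/5,5/6]$ is safe at every cap, with expected accepted lengths approaching five.

| Floor $\alpha$ | Threshold or nesting | Zero risk | At most bounded risk |
|---|---|---|---|
| 0 | 0.519 | 0.519 | 0.519 |
| 0.5 | 0.595 | 0.698 | 0.707 |
| 0.8 | 0.846 | 0.862 | 0.875 |

Table 1: Largest admissible ceiling $\beta$ for $K=4$, rounded to three decimals. The last two columns are necessary and sufficient.

**How large linear harm can be.** The $\Theta(K)$ separation of Anonymous (2026) uses probabilities tending to one. Under a fixed ceiling, (4) bounds the long-run slowdown independently of $K$. Define

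$$\rho(\beta)=\sup_K\ \limsup_{M\to\infty}\ \max_{p\le\beta,\ q\ge p}\frac{V_q(0)}{V_p(0)}.$$

*Intuition.* Forced rejections drop the baseline at arbitrary anchors, so it also pays for the weak rows that slow the improved head.

**Proposition 1 (One-third law).** *For $0<\beta<1$,*

$$\frac1{2+\beta}\le(1-\beta)\rho(\beta)\le\frac13+4\sqrt{1-\beta}.$$

*Hence $\rho(\beta)\sim 1/(3(1-\beta))$ as $\beta\to1$.*

Appendix B.3 proves both bounds.

## 4 Certifying a Head on Every Response

Outside the zero-risk phase, a particular head may still be safe, because its target may never produce a harmful ordering. We consider a very restricted family of responses.

**Templates.** A *block* is a nonempty finite list of rational rows. A *template* consists of an opening block $O$, phrase blocks $X_1,\dots,X_s$ and a closing block $Y$. It generates the fields

$$O\,X_{i_1}\cdots X_{i_m}\,Y,\qquad m\ge1,$$

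and it is safe if all of them are safe. A template describes a finite-state target whose prompt selects the phrases. Any finite list of interior rows is realized by a linear readout: use one-hot representations, a binary vocabulary and the required log-odds as weights.

*Intuition.* Above the bulk boundary, a difference far from the end can be tuned to zero. Its sign is then decided by a small signal that the intervening phrases transform.

**Theorem 3 (Decidability boundary).** *Fix a cap $K$ and a band $[\alpha,\beta]$, and consider templates whose rows lie in the band.*

1. *If $\Lambda_{\rm bulk}<1$, there is a constant $L$ such that safety of a field depends only on its last $L$ rows. Template safety is decidable.*
2. *If $\Lambda_{\rm bulk}>1$ and $K\ge7$, template safety is undecidable. It remains undecidable whether raising the single probability $p_{0,K}$ is harmful on some generated response.*

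*Proof sketch.* Below the boundary, all differences far from the end are positive. Above it, we use the fact that $K+1$ identical constant rows multiply perturbations of the differences by a scalar. Slightly changing one row adds an elementary matrix operation. Long blocks can therefore multiply arbitrary rational $6\times6$ matrices of positive determinant, up to scale, while every difference stays positive. This suffices to encode the Post correspondence problem. Appendix C gives the construction.

**Corollary 1.** *For every $\gamma>1$ and $K\ge7$, template safety is undecidable even when every expected accepted length is below $\gamma$.*

Indeed, take $\alpha=0$ and $1<S_\beta<\gamma$. At the threshold of one every template is safe, whereas an arbitrarily small excess rules out a complete test.

## 5 Related Work

**Whole-response work.** Anonymous (2026) supplies the model, identities (1) and (2), the two sufficient conditions and the single-response test. Its Theorem 8 gives the scalar action of constant rows that we use in Appendix C. Its interval recursion encloses total work over a box of fields, whereas we decide whether every field in an envelope is safe. Zhao & Cai (2026) derive an exact expected-rounds objective and show that maximizing accepted length in each round can be suboptimal. Sharma (2026) certifies local acceptance. Neither treats the safety of improvements over all orderings.

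**Recurrences with uncertain coefficients.** Replacing an interval equation by two inequalities goes back to Oettli & Prager (1964). Berenhaut & Lund (2003) give optimal bounds for recurrences whose coefficients lie in intervals containing zero. Bounds for inverses with monotone entries, and geometric decay bounds for reciprocal series, appear in Berenhaut & Fletcher (2005) and Berenhaut et al. (2006). Lemma 1 is an estimate of this established kind. Our contributions are the phase classification, its explicit boundaries and the slowdown constant.

**Undecidable matrix problems.** The encoding of word equality by matrices descends from Paterson (1970). The six-dimensional quadratic version is used for probabilistic automata by Claus (1981) and Blondel & Canterini (2003). Rote (2024) gives the history and proves undecidability for seven-state automata. Those reductions choose whole transition matrices. Here each step chooses one survival row inside a prescribed band, and safety involves every anchor. The new step is to carry out the encoding under these restrictions, arbitrarily close to the bulk boundary.

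## 6 Conclusion

The range of a head's match probabilities determines whether the worst harm from an improvement is zero, bounded or linear. For a band, the two transitions are explicit, and at large caps both occur where the accepted lengths of the endpoints differ by one. Below the second transition, a bounded final segment decides safety. Above it, once seven proposals are allowed, no algorithm decides safety for all finite-state families of responses.

## 7 Limitations

The results concern expected unit-cost calls and freely adjustable improvements. We report no experiments and make no claim about latency or shared-parameter training. An envelope must hold at every anchor, so a head whose probabilities range from nearly zero to nearly one receives no zero-risk certificate when $K\ge2$. The constant $c$ in Theorem 1 can be very small.

Undecidability concerns exact safety, and the harm in the constructed instances is exponentially small in the response length. We do not settle decidability on the curve $\Lambda_{\rm bulk}=1$, or in the linear phase for $K\le6$ or for general depth-dependent envelopes.

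## REFERENCES

Anonymous. When better drafts cost more verification: Safety boundaries for multi-token drafting. Under review at ICLR 2027, 2026.

K. S. Berenhaut, E. E. Allen, and S. J. Fraser. Bounds on coefficients of reciprocals of formal power series with rapidly decreasing coefficients. *Discrete Dynamics in Nature and Society*, Article 40270, 2006.

K. S. Berenhaut and P. T. Fletcher. On inverses of triangular matrices with monotone entries. *J. Inequal. Pure Appl. Math.*, 6(3), Article 63, 2005.

K. S. Berenhaut and R. Lund. Bounds for linear recurrences with restricted coefficients. *J. Inequal. Pure Appl. Math.*, 4(2), Article 26, 2003.

V. D. Blondel and V. Canterini. Undecidable problems for probabilistic automata of fixed dimension. *Theory of Computing Systems*, 36:231–245, 2003.

C. Chen, S. Borgeaud, G. Irving, J.-B. Lespiau, L. Sifre, and J. Jumper. Accelerating large language model decoding with speculative sampling. arXiv:2302.01318, 2023.

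V. Claus. The (n,k)-bounded emptiness-problem for probabilistic acceptors and related problems. *Acta Informatica*, 16:139–160, 1981.

Y. Leviathan, M. Kalman, and Y. Matias. Fast inference from transformers via speculative decoding. In *ICML*, 2023.

W. Oettli and W. Prager. Compatibility of approximate solution of linear equations with given error bounds for coefficients and right-hand sides. *Numerische Mathematik*, 6:405–409, 1964.

M. S. Paterson. Unsolvability in 3×3 matrices. *Studies in Applied Mathematics*, 49:105–107, 1970.

E. L. Post. A variant of a recursively unsolvable problem. *Bull. Amer. Math. Soc.*, 52:264–268, 1946.

G. Rote. Probabilistic finite automaton emptiness is undecidable for a fixed automaton. arXiv:2412.05198, 2024.

A. Sharma. When is a draft accepted? A theory of acceptance in speculative decoding. arXiv:2606.30265, 2026.

Y. Zhao and C. Cai. Training parallel speculative draft models by directly minimizing expected decoding rounds. arXiv:2610.10411, 2026.

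---

**Appendix roadmap.** Appendix A proves the phase classification. Appendix B solves the band and bounds the slowdown. Appendix C proves the decidability boundary.

## A THE THREE PHASES

### A.1 Influence of distant rows

Let $Z$ be the upper triangular matrix with $Z_{a,a+k}=A_{a,k}$ for $0\le k\le K$ and zeros elsewhere. Equation (1) reads $ZD_p=\mathbf 1$. Let $d^s(a)$ be the visit probability for a chain started at $s$. Each position in $[s,M-1]$ lies in the interval $[a,a+L_a]$ of exactly one visited anchor, so

$$\sum_a d^s(a)Z_{a,b}=\mathbf 1\{b\ge s\}\qquad(b<M).\tag{6}$$

An entry $G_{a,b}$ of $G=Z^{-1}$ depends only on rows $a,\dots,b-1$. It is therefore defined for infinite sequences of rows as well.

*Intuition.* A ceiling $\beta$ acts as an independent chance of a restart at each position, and a restart erases the effect of the starting anchor.

**Lemma 1 (Forgetting).** *Consider an infinite sequence of rows with all probabilities at most $\beta\in(0,1)$. Then $|G_{a,b}|\le\beta^{b-a}$, and $D^\infty(a)=\sum_{b\ge a}G_{a,b}$ is a bounded solution of (1) at every anchor. The field $p$ formed by the first $M$ rows satisfies, for $a<M$,*

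$$|D_p(a)-D^\infty(a)|\le\frac{\beta^{M-a}}{1-\beta},\qquad d_p(a)\ge1-\beta.$$

*Proof.* Subtracting (6) for consecutive starts gives $G_{a,b}=d^a(b)-d^{a+1}(b)\in[-1,1]$ for any field. The field $p/\beta$ is valid and has matrix entries $\beta^{a-b}Z_{a,b}$. Its inverse has entries $\beta^{a-b}G_{a,b}$, which proves the decay bound.

The claims about $D^\infty$ follow from $ZG=I$ and $D_p(a)=\sum_{b=a}^{M-1}G_{a,b}$. Finally, a call at $s<a$ lands at $a$ with probability at least $(1-\beta)Z_{s,a-1}$. Multiply by $d_p(s)$, sum over $s$ and apply (6). ∎

Let $Z^\star$ be the matrix of $p^\star$. Recursion (3) says that $\sum_i c_iZ^\star_{i,n}=\mathbf 1\{n=0\}$. Thus $c_n=G^\star_{0,n}$ and $|c_n|\le\beta^n$. Moreover, $\sigma_n$ is the first difference of the field $(p^\star_0,\dots,p^\star_n)$.

*Intuition.* As long as the continuation has nonnegative differences, no ordering is worse than $p^\star$.

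**Lemma 2 (Extremality).** *Let the rows lie in the envelope. If $D_p(b)\ge0$ for all $b>a$, then $D_p(a)\ge\sigma_{M-1-a}$. If $D^\infty(b)\ge0$ for all $b>a$, then $D^\infty(a)\ge\sigma_\infty$.*

*Proof.* Shift indices so that $a=0$, and let $D$ be either sequence. Since $B_k\le A_{i,k}\le C_k$, equation (1) gives $(Z^\star D)_i\ge1$ at ceiling rows and $(Z^\star D)_i\le1$ at floor rows. In both cases $c_i(Z^\star D)_i\ge c_i$. Hence

$$D(0)=\sum_i c_i(Z^\star D)_i\ge\sum_i c_i.$$

The sums run over $i<M$ in the finite case and converge absolutely in the infinite case. ∎

### A.2 Proof of Theorem 1

**Zero risk.** If all $\sigma_n\ge0$, backward induction with Lemma 2 gives $D_p\ge0$. Equation (2) then gives safety.

**Bounded risk.** Suppose $\sigma_\infty\ge0$. Extend $p$ by infinitely many floor rows. For $b\ge M$, shift invariance and (1) give $D^\infty(b)=1/(1+\sum_kB_k)>0$. Backward induction with Lemma 2 gives $D^\infty(b)\ge\sigma_\infty$ for $b<M$, and (1) then gives $D^\infty(b)\le1$. By Lemma 1,

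$$\sigma_\infty-\frac{\beta^{M-b}}{1-\beta}\le D_p(b)\le1+\frac{\beta^{M-b}}{1-\beta}.\tag{7}$$

For $q\ge p$, the total coefficient of $-D_p(b)$ in (2) lies in $[0,1]$, by (6) applied to $q$. Therefore

$$R(p)\le\sum_{b<M}D_p(b)^-\le\frac{\beta}{(1-\beta)^2}.$$

Now suppose some $\sigma_n<0$ and $M\ge K+n+1$. End the field with $p^\star_0,\dots,p^\star_n$, and use the midpoint row of the envelope at all earlier anchors. Then $D_p(b)=\sigma_n<0$ at $b=M-n-1\ge K$. Raising $p_{b-K,K}$ changes only the survival $A_{b-K,K}$, and increases it strictly. Its anchor has positive visit probability, so (2) is positive.

**Linear risk.** Put $\delta=-\sigma_\infty/4>0$, and choose $n$ with $\beta^{n+1}/(1-\beta)\le\delta$. Then $\sigma_n\le-3\delta$. Consider the window consisting of $K$ midpoint rows followed by $p^\star_0,\dots,p^\star_n$. By continuity, it has a neighborhood $\mathcal N$ and a constant $\kappa>0$ such that any window in $\mathcal N$, starting at anchor $a$, satisfies

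$$\sum_{i=0}^nG_{a+K,a+K+i}\le-2\delta,\qquad(\beta_K-p_{a,K})A_{a,K-1}\ge\kappa.$$

Lemma 1 gives $D_p(a+K)\le-\delta$, whatever follows the window.

Divide the random field into $\lfloor M/(K+n+1)\rfloor$ disjoint windows. They belong to $\mathcal N$ independently, each with the same positive probability. By Hoeffding's inequality, a positive fraction belong to $\mathcal N$, except with probability exponentially small in $M$.

In each such window, raise $p_{a,K}$ to $\beta_K$. The resulting field $q$ lies in the envelope, so $d_q\ge1-\beta$. Each changed row contributes at least $(1-\beta)\kappa\delta$ to (2), and all other rows contribute zero. ∎

## B BANDS

### B.1 The two boundaries

Put $r=K+1$, $\theta=\alpha\beta^K$ and $\phi=\alpha^r$. Define

$$B(z)=\sum_{k=0}^K\alpha^kz^k,\qquad C(z)=\sum_{k=0}^K\beta^kz^k,\qquad g(z)=(\beta-\alpha)\sum_{k=1}^K\beta^{k-1}z^k.$$

Then $(1-\alpha z)B(z)=1-\phi z^r$ and $(1-\alpha z)C(z)=1-\theta z^r+g(z)$. Set

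$$P(z)=\frac1{1-\theta z^r},\qquad N(z)=\frac{\alpha z+P(z)g(z)}{1-\phi z^r}.$$

Multiplication by $1-\alpha z$ verifies $PC-NB=1$. Both series have nonnegative coefficients. The series $P$ is supported on multiples of $r$, and $N$ on the other integers. They are therefore the positive and negative parts of $P-N$, and $PC-NB=1$ is exactly recursion (3). Thus $\sum_nc_nz^n=P-N$.

It follows that $\sigma_n$ is nonincreasing on each range $jr\le n\le jr+K$. Sum the coefficients over these ranges and use $g(1)=\Lambda_{\rm end}-\alpha$:

$$\begin{aligned}\sum_{j\ge0}\sigma_{jr+K}w^j&=\frac1{1-w}\left[\frac1{1-\theta w}-\frac{\alpha+g(1)/(1-\theta w)}{1-\phi w}\right]\\&=\frac{1-\Lambda_{\rm end}+(\alpha\theta-\phi)w}{(1-w)(1-\theta w)(1-\phi w)}.\end{aligned}$$

Since $1-\phi=(1-\alpha)(1+S_\alpha)$, we have

$$1-\Lambda_{\rm end}+\alpha\theta-\phi=(1-\alpha)(1-\Lambda_{\rm bulk}).\tag{8}$$

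Consequently

$$\sum_{j\ge0}\sigma_{jr+K}w^j=\frac{(1-\Lambda_{\rm end})+(1-\alpha)(1-\Lambda_{\rm bulk})(w+w^2+\cdots)}{(1-\theta w)(1-\phi w)},\tag{9}$$

and in particular

$$\sigma_K=1-\Lambda_{\rm end},\qquad \sigma_\infty=\frac{1-\Lambda_{\rm bulk}}{(1+S_\alpha)(1-\theta)}.$$

This proves the linear-risk criterion and the necessity of $\Lambda_{\rm end}\le1$ for zero risk.

For sufficiency, (9) shows that it is enough to prove that $\Lambda_{\rm end}\le1$ implies $\Lambda_{\rm bulk}\le1$. If $\alpha\theta\ge\phi$, this follows from (8). Otherwise $\alpha>0$ and $\beta^K<\alpha^{K-1}$. Since $\beta(\beta/\alpha)^{k-1}$ increases with $k$, we then have $\beta^k<\alpha^{k-1}$ for all $k\le K$. Hence

$$\Lambda_{\rm bulk}=\beta+\sum_{k=2}^K(\beta^k-\alpha^{k-1})+\alpha(\beta^K-\alpha^{K-1})<1.$$

Finally, $\Lambda_{\rm end}=\alpha+(\beta-\alpha)(1-\beta^K)/(1-\beta)$ increases with $K$ to $\beta(1-\alpha)/(1-\beta)$. This limit is at most one exactly when (5) holds. The index $\Lambda_{\rm bulk}$ converges to the left side of (5), which proves the last assertion of Theorem 2.

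### B.2 The slowdown bound

If $\Lambda_{\rm bulk}\le1$, Theorem 1 gives (4). Otherwise choose $\beta'\in(\alpha,\beta)$ for which $[\alpha,\beta']$ has bulk index one. This is possible because the index tends to $\alpha^{K+1}<1$ as $\beta'\downarrow\alpha$.

Let $p'=\min\{p,\beta'\}$. Since $q\ge p'$, Theorem 1 gives $V_q(0)-V_{p'}(0)\le\beta/(1-\beta)^2$. Also $p'\ge(\beta'/\beta)p$, so

$$\sum_k\big(A^p_{a,k}-A^{p'}_{a,k}\big)\le\sum_k\beta^k\big(1-(\beta'/\beta)^k\big)=S_\beta-S_{\beta'}\le\Lambda_{\rm bulk}-1.$$

Apply (2) with baseline $p'$ and improved field $p$, and insert the upper bound in (7). Using $\sum_ad_p(a)=V_p(0)$ for the constant term and (6) for the geometric term gives

$$V_{p'}(0)-V_p(0)\le(\Lambda_{\rm bulk}-1)V_p(0)+\frac{\beta}{(1-\beta)^2}.$$

Adding the two estimates proves (4) and completes Theorem 2. ∎

### B.3 Proof of Proposition 1

**Lower bound.** Use zero rows at even anchors and ceiling rows at odd anchors. Raise the first probability at every even anchor to one. The improved chain makes $\lceil M/2\rceil$ calls.

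Let $\pi_K$ be the probability that a ceiling row makes an odd jump, so that $\pi_K\to1/(1+\beta)$ as $K\to\infty$. Between visits to odd anchors, the baseline makes $1+\pi_K$ calls and advances $1+S_\beta+\pi_K$ positions on average. By the renewal-reward theorem, the ratio of expected calls tends to $(1+S_\beta+\pi_K)/(2+2\pi_K)$ as $M\to\infty$. As $K\to\infty$, this tends to $1/((2+\beta)(1-\beta))$.

**Upper bound.** Put $\eta=1-\beta$ and $h=\lceil\eta^{-1/2}\rceil$. Mark positions independently with probability $\eta$. Let draft $j$ at anchor $a$ match when $a+j$ is unmarked and an independent trial of probability $p_{a,j}/\beta$ succeeds. This realizes the $p$-chain, since each position is tested at most once. The chain visits every marked anchor.

Let $T_n$ count the calls of a chain started at $n$ before it reaches the next mark or the terminal anchor. Then $V_p(0)\ge\eta\sum_{n<M}\mathbb ET_n$.

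Call a jump *short* if its length is at most $h$, and let $s_n$ be the probability of a short jump from $n$ under $q$. Suppose $n+h+1<M$. If positions $n+1,\dots,n+h+1$ are unmarked, a short first jump forces $T_n\ge2$, and a unit jump followed by a short jump forces $T_n\ge3$. Since $p\le q$,

$$\mathbb ET_n\ge1+s_n+(1-q_{n,1})s_{n+1}-2(h+1)\eta.$$

Let $I_n$ indicate that the $q$-chain visits $n$ and makes a short jump there. Then $\mathbb EI_n\le s_n$ and $\mathbb E[I_nI_{n+1}]\le(1-q_{n,1})s_{n+1}$. For binary variables,

$$1+I_n+I_nI_{n+1}\ge2I_n+I_{n+1}.$$

At most $M/h$ jumps are not short. Summing over $n\le M-h-2$ therefore gives

$$V_p(0)\ge\eta\big[3V_q(0)-3M/h-3(h+1)-2(h+1)\eta M\big].$$

Lemma 1 gives $V_p(0)\ge\eta M$, so

$$\frac{\eta V_q(0)}{V_p(0)}\le\frac13+\frac1h+(h+1)\eta+\frac{h+1}M.$$

The two middle terms sum to at most $4\sqrt\eta$. ∎

## C THE DECIDABILITY BOUNDARY

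### C.1 Below the boundary

Every anchor has positive visit probability, and changing its row does not change that probability. By (2), a field is therefore safe if and only if

$$\sum_k\big(A^q_{a,k}-A^p_{a,k}\big)D_p(a+k)\ge0$$

for every anchor $a$ and every improvement of its row. This condition depends only on rows $a,\dots,M-1$.

If $\Lambda_{\rm bulk}<1$, then $\sigma_\infty>0$. By (7), the condition holds automatically whenever

$$M-a\ge L:=K+\left\lceil\frac{\log(\sigma_\infty(1-\beta))}{\log\beta}\right\rceil.$$

Thus only the last $L$ rows matter. Blocks are nonempty, so it suffices to examine responses with at most $L$ phrases. Each can be tested in rational arithmetic, since the displayed condition is multi-affine in the improved row and need only be checked at corners. This proves part 1 of Theorem 3.

### C.2 Rows as affine maps

Assume $K\ge7$ and $\Lambda_{\rm bulk}>1$. By continuity, choose rationals $\alpha<t<t'<\beta$ such that $[t,t']$ has bulk index above one. The *flat row* has all probabilities equal to $t$. Write

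$$\tau=(t,\dots,t^K),\qquad u=\frac1{1+S_t},\qquad r=K+1.$$

We describe a row by its survival vector $A$. Vectors of rows in $(\alpha,\beta)^K$ form an open set, and rational vectors give rational rows. All norms below are maximum norms.

The *state* at anchor $a$ is $(D(a),\dots,D(a+K-1))$, and the terminal state is zero. By (1), prepending a row acts as

$$x\longmapsto(1-A\cdot x,\ x_1,\dots,x_{K-1}).$$

Its linear part $T_A$ has norm at most $K$, and it is invertible because $A_K>0$. If $A\cdot\mathbf 1=S_t$, the map fixes $u\mathbf 1$. The characteristic polynomial of $T=T_\tau$ is $(\lambda^r-t^r)/(\lambda-t)$, so

$$T^r=t^rI.\tag{10}$$

We also need a positivity fact. Suppose all differences after anchor $a$ are nonnegative, and row $a+1$ has all probabilities at least $t$. Then (1) gives

$$\sum_{k=1}^Kt^kD(a+k)\le t\Big(D(a+1)+\sum_{k=1}^KA_{a+1,k}D(a+1+k)\Big)=t.\tag{11}$$

A flat row at $a$ consequently has difference at least $1-t$.

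### C.3 Three kinds of block

Let $W$ be the subspace of vectors supported on the first six coordinates, and let $f$ be the first unit vector. The vectors $v_i=T^if$, $0\le i\le5$, form a basis of $W$, because $v_i$ has a one in coordinate $i+1$ and zeros after it. Matrices on $W$ refer to this basis.

*Intuition.* Flat rows shrink a signal without distorting it, so many small row changes can accumulate into a large linear operation.

**Lemma 3 (Phrases).** *From a rational $6\times6$ matrix $Q$ with positive determinant, one can compute a block $X(Q)$ in the band and a scalar $\gamma_Q>0$ with the following properties. For $e\in W$, the block maps $u\mathbf 1+e$ to $u\mathbf 1+\gamma_QQe$, and $\|\gamma_QQe\|\le\|e\|$. Every intermediate state is within $K^r\|e\|$ of $u\mathbf 1$.*

*Proof.* Fix $0\le i\le5$ and a rational linear form $\ell$ on $W$. Since $i+1\le K-1$, the last coordinate of $T^{i+1}\mathbf 1$ is one. The last coordinate vanishes on $W$. By adjusting only its last coefficient, we can therefore extend $\ell$ to a rational form $w^\top$ with $w^\top T^{i+1}\mathbf 1=0$.

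Put $\delta^\top=-w^\top T^{i+1}$. Then $\delta\cdot\mathbf 1=0$, so the row $\tau+\delta$ fixes $u\mathbf 1$. Form the block of $i$ flat rows, this row, and $K-i$ flat rows. By (10), its linear part is

$$T^i(T-f\delta^\top)T^{K-i}=t^r(I+v_iw^\top).$$

It preserves $W$ and acts there as $t^r(I+v_i\ell)$. For all sufficiently small $\ell$, the changed row is in the band and this action has norm at most one.

Up to the factor $t^r$, these actions include all small rational shears and all rational rescalings of one coordinate by a factor near one. Gaussian elimination writes $Q$ as a product of shears and one positive rescaling. A shear is a power of a small shear. A positive rational is a telescoping product of ratios of large consecutive integers.

Concatenating the corresponding elementary blocks gives $X(Q)$. The deviation from $u\mathbf 1$ does not grow across an elementary block, and it grows by at most $K^r$ inside one. ∎

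*Intuition.* A long flat ending approaches the fixed state, after which small corrections load an exact input.

**Lemma 4 (Closing).** *For every sufficiently small rational $\varepsilon>0$, some block $Y$ in the band maps the terminal state to $u\mathbf 1+\varepsilon v_0$ and has only positive differences.*

*Proof.* Begin with $jr$ flat rows. The last has difference one, and the others have positive differences by (11). By (10), the resulting state is $(1-t^{jr})u\mathbf 1$.

From a state $x$, the row $\lambda\tau$ with $\lambda=(1-y)/(\tau\cdot x)$ produces the difference $y$. Prepend $K$ such rows to produce $u,\dots,u,u+\varepsilon$ in turn. Each $\lambda$ is rational and tends to one as $j\to\infty$ and $\varepsilon\to0$. These rows therefore lie in the band for large $j$ and small $\varepsilon$. ∎

*Intuition.* Stopping the extremal ordering exactly at zero turns one anchor into a sign test.

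**Lemma 5 (Opening).** *There are a block $O$ in the band and a nonzero rational linear form $\psi$ on $W$ such that, on input $u\mathbf 1+e$ with $e\in W$ sufficiently small, the difference at anchor $K$ of $O$ is $\psi(e)$ and all its other differences are positive.*

*Proof.* Take rows $0,\dots,n$ of the extremal ordering for $[t,t']$, followed by infinitely many flat rows. The state at $n+1$ is $u\mathbf 1$. This band has $\sigma_\infty<0$, so Lemma 1 gives $D^\infty(0)<0$ for large $n$.

Let $b$ be the largest index with $D^\infty(b)\le0$. Let $A_b$ be its row and $x$ the state at $b+1$. Then $A_b\cdot x\ge1$, whereas $\tau\cdot x\le t<1$ by (11). Some rational convex combination $A$ of $A_b$ and $\tau$ satisfies $A\cdot x=1$. Its match probabilities lie in $[t,t']$, because the constraints $tA_{k-1}\le A_k\le t'A_{k-1}$ are linear.

Let $O$ consist of $K$ flat rows, the row $A$, and rows $b+1,\dots,n$. On input $u\mathbf 1$, its difference at anchor $K$ is zero. Later differences are positive by the choice of $b$, and earlier ones are positive by (11).

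Let $E$ be the invertible linear part of rows $b+1,\dots,n$. On input $u\mathbf 1+e$, the difference at anchor $K$ is $\psi(e)=-A\cdot Ee$. If this form vanishes on $W$, choose a rational $e_0\in W$ with $Ee_0$ not parallel to $x$. Add to $A$ a small rational vector orthogonal to $x$ but not to $Ee_0$. This keeps the row in $(\alpha,\beta)^K$, changes no difference at $e=0$, and makes $\psi$ nonzero. The other differences remain positive for small $e$ by continuity. ∎

### C.4 The reduction

The Post correspondence problem gives pairs $(g_i,h_i)$, $1\le i\le s$, of words over $\{1,2\}$. It asks whether $g_{i_1}\cdots g_{i_m}=h_{i_1}\cdots h_{i_m}$ for some nonempty index sequence. This problem is undecidable (Post, 1946).

Read words as integers in base three. This is injective because the digit zero is absent. Represent a pair of integers by

$$\mu(x,y)=(1,x,y,x^2,xy,y^2)\in W,\qquad\mu(0,0)=v_0.$$

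Appending pair $i$ changes $x$ and $y$ by affine maps with positive slopes. It therefore acts on $\mu$ by a triangular integer matrix $Q_i$ with positive diagonal.

Rational matrices of positive determinant act transitively on the nonzero rational linear forms on $W$. Choose such a matrix $Q_0$ with

$$\psi\big(Q_0\,\mu(x,y)\big)=(x-y)^2-\tfrac12.$$

Fix a rational $\varepsilon>0$ small enough for Lemmas 4 and 5, with $K^r\varepsilon<u$. The objects $O$, $Y$, $Q_0$ and $\varepsilon$ depend only on the band and the cap. Form the template with opening $O\,X(Q_0)$, phrases $X(Q_1),\dots,X(Q_s)$ and closing $Y$. Consider the response

$$O\,X(Q_0)\,X(Q_{i_m})\cdots X(Q_{i_1})\,Y.$$

By Lemmas 3–5, every difference except $D_p(K)$ is positive. The value $D_p(K)$ is a positive multiple of $(x-y)^2-\tfrac12$, where $x$ and $y$ encode $g_{i_1}\cdots g_{i_m}$ and $h_{i_1}\cdots h_{i_m}$.

If the two words differ, all differences are positive and the response is safe. If they agree, then $D_p(K)<0$. By (2), raising only $p_{0,K}$ by any $\xi>0$ then adds $\xi A_{0,K-1}|D_p(K)|>0$ expected calls.

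The template is therefore safe exactly when the correspondence instance has no solution. This proves part 2 of Theorem 3. ∎
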